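\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\CVaR}{\mathrm{CVaR}}

\begin{document}

\title{Strong Convexity in Stochastic Programs with Mixed-Integer Recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that noise in the right-hand side restores convexity in two-stage stochastic programs with complete mixed-integer recourse. For an explicit class of distributions the expected recourse function is convex on the whole space, for all costs at once. Under Gaussian noise of level $\sigma$ it is within $\exp(-\Omega(\sigma^2))$ of a convex function, where earlier general bounds were of order $1/\sigma$. Under strict dual feasibility it is strongly convex wherever the density is not exponentially small. The required noise is polynomial in the number of variables and the largest subdeterminant of the recourse matrix. We draw consequences for deviation risk measures and for global optimization.
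\end{abstract}

\section{Introduction}

With linear recourse, the objective function of a two-stage stochastic program is convex, and a density for the right-hand side can make it strongly convex. Conditions for this were found by Schultz \cite{Schultz} for the expectation, by Claus, Schultz and Sp\"urkel \cite{CSS} for the expected excess and the upper semideviation, and by Claus and Sp\"urkel \cite{CS} for distortion risk measures. Integer variables in the second stage make the value function nonconvex and often discontinuous, so that this theory no longer applies.

For simple integer recourse, which splits into one-dimensional problems, Klein Haneveld, Stougie and van der Vlerk \cite{KSV} determined the densities for which the expected recourse function is nevertheless convex. For general models, research has turned to convex approximations, see \cite{Vlerk,RSVK,BR22} and recently \cite{Kryeziu}. The best general error bound known to us, due to Romeijnders, Schultz, van der Vlerk and Klein Haneveld \cite{RSVK}, is of order $1/\sigma$ for noise of standard deviation $\sigma$. Higher-order bounds exist for simple integer recourse \cite{LRV}. On the deterministic side, Ligthart \cite{Ligthart} proves a periodic form of convexity for value functions of integer programs.

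We show that the mixed-integer recourse function itself inherits the curvature of its linear relaxation. For an explicit class of distributions the two Hessians agree up to a factor between $\frac12$ and $\frac32$, everywhere and in every direction (theorem \ref{ThExact}). Under Gaussian noise the distance to a convex function decays exponentially in $\sigma^2$, and strict dual feasibility gives strong convexity up to a distance of order $\sigma^2$ from the mean (theorem \ref{ThGauss}). Both orders are optimal. The required noise level does not depend on the costs, and it is polynomial in the number of variables and the largest subdeterminant. As a result, such programs can be solved globally by a stochastic gradient method that only ever solves single-scenario problems.

Section \ref{SecPre} introduces the model. Section \ref{SecMain} proves the main theorems and applies them to risk-averse models. Section \ref{SecCon} treats the algorithmic consequences.

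\section{Preliminaries}\label{SecPre}

\subsection{Stochastic Programs with Mixed-Integer Recourse}\label{SubModel}

Let $W\in\Z^{s\times m}$ have rank $s$ and columns $w_1,\dots,w_m$. Let $q\in\R^m$ and $J\subset\{1,\dots,m\}$. The standard second stage has the value function
\begin{equation}\label{milp}
v(t)=\min\{q^\top y\mid Wy=t,\ y\ge0,\ y_j\in\Z\text{ for }j\in J\}.
\end{equation}
Given a random right-hand side $z$, the first-stage problem is
\begin{equation}\label{first}
\min\{h^\top x+Q_\E(Tx)\mid x\in X\},\qquad Q_\E(x)\coloneqq\E\,v(z-x).
\end{equation}
As in \cite{Schultz,CSS}, we study $Q_\E$ as a function on $\R^s$. We compare it with the linear model, and put
\[
\varphi(t)\coloneqq\min\{q^\top y\mid Wy=t,\ y\ge0\},\qquad Q_{LP}(x)\coloneqq\E\,\varphi(z-x),\qquad\psi\coloneqq v-\varphi .
\]
Let $\Delta$ be the largest absolute value of an $s\times s$ minor of $W$. Lengths are measured in the norm $\|t\|_W\coloneqq\min\{\|a\|_1\mid Wa=t\}$.

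The proofs work for the more general value function
\begin{equation}\label{general}
v(t)=\inf\{c(t-Wy)+q^\top y\mid y\in\Z^m_+\}.
\end{equation}
Here $c:\R^s\to\R\cup\{+\infty\}$ is any Borel function for which there are a number $\bar c$ and an integer $U\ge m$ such that
\[
c(t)<\infty\quad\Longrightarrow\quad |c(t)|\le\bar c\ \text{ and }\ \|t\|_W\le U .
\]
Problem \eqref{milp} has this form with $U=m$ and $\bar c=\|q\|_1$: split off the fractional parts of the continuous variables and let $c(t)$ be the least cost at which they produce $t$. Additional bounded variables, such as binary variables with constraints among themselves, can be absorbed into $c$ in the same way.

Even deterministic constraints $Ay\le b$ with rational $A$ may be added to \eqref{milp}. Write $\{y\ge0\mid Ay\le b\}=P+Z\R^k_+$ with a polytope $P$ and an integer matrix $Z$. The mixed-integer points of this polyhedron are $Y_0+Z\Z^k_+$, where $Y_0$ is the compact set of mixed-integer points of $P+Z[0,1]^k$, cf.\ \cite{Meyer}. This gives \eqref{general} with matrix $WZ$, costs $Z^\top q$ and $c(t)=\min\{q^\top y\mid Wy=t,\ y\in Y_0\}$. The parameters $m,\Delta,U$ then refer to the new data and may be much larger.

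From now on $v$ is given by \eqref{general} unless stated otherwise.

\subsection{Strong Convexity}

A function $f$ is strongly convex on a convex set $V$ if $f-\frac{\alpha}{2}\|\cdot\|_2^2$ is convex on $V$ for some $\alpha>0$. We write $\partial_u$ for the derivative in direction $u$, taken in the sense of distributions. A continuous function on $\R^s$ is convex if and only if $\partial_u^2f\ge0$ for every $u$.

Unlike convexity, strong convexity survives perturbations with small second derivatives. This suggests what to expect. Let $z$ have the law $N(0,\sigma^2I)$. By \cite{Schultz} and scaling, strict dual feasibility gives $Q_{LP}$ curvature of order $1/\sigma$ on the ball of radius $\sigma$. The function $\psi$ is bounded, so it contributes curvature $O(1/\sigma^2)$. Hence $Q_\E$ is strongly convex on that ball for large $\sigma$.

This argument depends on the modulus of $Q_{LP}$, which tends to zero in the tails and as $q$ degenerates. It gives neither global statements nor a polynomial noise level. We shall instead compare the curvature of $\psi$ with that of $\varphi$ direction by direction.

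\section{Sufficient Conditions for Strong Convexity of Mixed-Integer Recourse Functions}\label{SecMain}

The following assumptions are in force throughout.
\begin{itemize}
\item[A1] $v(t)<\infty$ for all $t\in\R^s$. (Complete recourse)
\item[A2] $M_D\coloneqq\{\xi\mid W^\top\xi\le q\}$ is nonempty. (Dual feasibility)
\item[A3] $\E\|z\|_2<\infty$.
\end{itemize}
For comparison we recall the known bound, \cite[theorem 5.1]{RSVK} in the form of \cite[theorem 1]{BR22}. It is not used below.

\begin{thm}
Let $v$ be given by \eqref{milp}, and let $z$ have a density whose one-dimensional conditional densities $\theta_i(\cdot\mid z_{-i})$ have finite total variation. Then there are a convex function $\hat Q$ and a constant $C$, independent of $q$ and of the law of $z$, with
\[
\sup_x|Q_\E(x)-\hat Q(x)|\le C\|q\|_1\sum_{i=1}^s\E\,\mathrm{TV}\big(\theta_i(\cdot\mid z_{-i})\big).
\]
\end{thm}

By A1, every point is within bounded distance of the closed cone $W\R^m_+$, so this cone is $\R^s$. Thus $m\ge s+1\ge2$, the set $M_D$ is a polytope, and $\varphi(t)=\max_{\xi\in M_D}\xi^\top t$. We write
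\[
\bar q_j(\xi)\coloneqq q_j-w_j^\top\xi,\qquad\omega\coloneqq\max_{\xi\in M_D}\min_j\bar q_j(\xi)\ge0,
\]
and call column $j$ \emph{tight} where $\bar q_j=0$. The condition $\omega>0$ is the strict dual feasibility assumed in \cite{Schultz,CSS}.

A sum of vectors is \emph{conformal} if no two summands have opposite signs in any coordinate. A vector $\nu\in\R^s$ is \emph{normalized} if $W^\top\nu$ is a nonzero integer vector with $\|W^\top\nu\|_\infty\le\Delta$. The next lemma collects standard polyhedral facts.

\begin{lem}\label{LemPoly}
\begin{itemize}
\item[(i)] For every basis $B$ we have $\|W_B^{-1}t\|_\infty\le\Delta\|t\|_W$ and $\|W^\top\zeta\|_\infty\le\Delta\|W_B^\top\zeta\|_1$. Also $|\varphi(t)-\varphi(t')|\le\Delta\|q\|_1\|t-t'\|_W$.
\item[(ii)] Every vector in $\ker W$ is a conformal sum of at most $m$ terms $\alpha_ig_i$ with $\alpha_i>0$, $g_i\in\Z^m\cap\ker W$ and $\|g_i\|_\infty\le\Delta$.
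\item[(iii)] Every $W^\top\zeta$ is a conformal sum of at most $m$ terms $\alpha_iW^\top\nu_i$ with $\alpha_i>0$ and $\nu_i$ normalized.
\item[(iv)] The endpoints of an edge $e$ of $M_D$ differ by $\lambda_e\nu_e$ with $\lambda_e>0$ and $\nu_e$ normalized. Let $N_e$ be the cone generated by the columns that are tight on all of $e$, and let $\mathcal H_e$ be $(s-1)$-dimensional volume on $N_e$, divided by $\|\nu_e\|_2$. Then
\[
\partial_u^2\varphi=\sum_e\lambda_e(\nu_e^\top u)^2\,\mathcal H_e .
\]
\end{itemize}
\end{lem}

\begin{proof}
By Cramer's rule $\|W_B^{-1}w_j\|_\infty\le\Delta$. This gives the first two bounds in (i). The third follows from the first, applied to a basic optimal solution, and the subadditivity of $\varphi$.

Every vector in a subspace of $\R^m$ is a conformal sum of at most $m$ vectors of minimal support in that subspace \cite{Rockafellar}. In $\ker W$ these are multiples of vectors whose nonzero entries are $s\times s$ minors, up to sign. If $W^\top\nu$ has minimal support, then $\nu$ is orthogonal to $s-1$ independent columns $W_S$. So $\nu$ is a multiple of the normalized vector representing $t\mapsto\det(W_S,t)$. This proves (ii) and (iii).

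An edge direction is also orthogonal to $s-1$ independent columns. Finally, $\varphi$ is linear on the normal cones of the vertices of $M_D$. The facets of these cones are the $N_e$, and the gradient of $\varphi$ jumps by $\lambda_e\nu_e$ across $N_e$. This proves (iv).
\end{proof}

We fix the constants
\begin{gather*}
\rho\coloneqq2\Delta U,\qquad\Gamma\coloneqq\bar c+\rho\|q\|_1,\qquad\tau\coloneqq10^5m^9\Delta^9U,\\
\ell\coloneqq2m^3\Delta^2\tau,\qquad\sigma_0\coloneqq50m\ell=10^7m^{13}\Delta^{11}U .
\end{gather*}
Only $\Gamma$ depends on the costs. Let $\kappa$ be the law of $\sum_{j=1}^m(\chi_j+\chi_j')w_j$, where the $\chi_j,\chi'_j$ are independent and uniform on $[-\tau/2,\tau/2]$. This is a box spline \cite{BHR}. It is symmetric and supported in $\{\|t\|_W\le m\tau\}$. We call $\theta:\R^s\to(0,\infty)$ \emph{slowly varying} if $\int(1+\|t\|_2)\theta(t)\dd t<\infty$ and
\[
\theta(t')\le\exp(\|t-t'\|_W/\ell)\,\theta(t)\qquad\text{for all }t,t' .
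\]
This property is preserved under convolution with a probability measure that has a finite first moment.

\subsection{Curvature of the integrality gap}

The argument has three steps. Near any point, $\psi$ is periodic along each column up to an error proportional to a reduced cost. These reduced costs are then bounded through the edges of a face of $M_D$. Each such edge corresponds to a kink of $\varphi$ nearby, whose curvature outweighs the error.

For $F\subset\{1,\dots,m\}$ let $v_F$ and $\varphi_F$ be the value functions obtained by dropping the constraints $y_j\ge0$, $j\in F$, and let $\psi_F\coloneqq v_F-\varphi_F$. When $F$ is a basis, this is Gomory's relaxation \cite{Gomory}, on which \cite{RSVK} is built. We need smaller sets $F$ as well. The dual feasible set of $\varphi_F$ is the face
\[
D_F\coloneqq\{\xi\in M_D\mid\bar q_j(\xi)=0\text{ for }j\in F\}.
\]
When $D_F\neq\emptyset$ we put
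\[
r_j(F)\coloneqq\max_{\xi\in D_F}\bar q_j(\xi),\qquad E_F(u)\coloneqq\sum_{\text{edges }e\subset D_F}\lambda_e(\nu_e^\top u)^2 .
\]
The first lemma adapts the proximity argument of Cook, Gerards, Schrijver and Tardos \cite{CGST}.

\begin{lem}\label{LemProx}
Let $D_F\ne\emptyset$, let $y^*$ be optimal for $\varphi_F(t)$, and let $t'\in\R^s$. Then $v_F(t')$ and $\varphi_F(t')$ both have optimal solutions $y$ with $\|y-y^*\|_\infty\le\rho+\Delta\|t-t'\|_W$. In particular $|\psi|\le\Gamma$.
\end{lem}

\begin{proof}
Let $y$ be feasible for $v_F(t')$ with finite cost. Then $\|W(y-y^*)\|_W\le U+\|t-t'\|_W$. Consider the solutions $a$ of $Wa=W(y-y^*)$ that vanish where $y-y^*$ does and weakly share its sign elsewhere. They form a pointed polyhedron whose vertices are basic solutions. Write $y-y^*$ as a convex combination $d$ of vertices plus a recession direction. Lemma \ref{LemPoly} (i) and (ii) give a conformal sum
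\[
y-y^*=d+\sum_i\alpha_ig_i,\qquad\|d\|_\infty\le\Delta(U+\|t-t'\|_W).
\]
Put $g=\sum_i\lfloor\alpha_i\rfloor g_i$. Both $y^*+g$ and $y-g$ lie coordinatewise between $y^*$ and $y$, so they satisfy the sign constraints. Optimality of $y^*$ gives $q^\top g\ge0$. Since $Wg=0$, the integer point $y-g$ costs no more than $y$. Moreover
\[
\|y-g-y^*\|_\infty\le\|d\|_\infty+m\Delta\le\rho+\Delta\|t-t'\|_W .
\]
Only finitely many integer points obey this bound, so one of them is optimal. For $\varphi_F(t')$ use the same argument with $g=\sum_i\alpha_ig_i$. The last claim is the case $F=\emptyset$, $t'=t$.
\end{proof}

\begin{lem}\label{LemPer}
If $D_F\neq\emptyset$, then $|\psi_F(t+kw_j)-\psi_F(t)|\le2\rho\,r_j(F)$ for all $t\in\R^s$, $k\in\Z$ and $j$.
\end{lem}

\begin{proof}
Write $r=r_j(F)$. Fix $t$ and lower the cost $q_j$ to $q_j-\alpha$, where $0\le\alpha\le r$. The dual feasible set stays nonempty, so lemma \ref{LemProx} applies for each $\alpha$. Optimal solutions of the linear program can be taken from a finite set that does not depend on $\alpha$. By lemma \ref{LemProx} the same holds for the integer program. Both optimal values are therefore continuous and piecewise linear in $\alpha$. Away from the breakpoints their derivatives are $-y_j^*$ and $-y_j$, for any optimal solutions $y^*$ and $y$, and hence differ by at most $\rho$. Marking the data at $\alpha=r$ by a prime, we obtain
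\[
|\psi_F-\psi'_F|\le\rho r\quad\text{on }\R^s .
\]

It remains to show that $\psi_F'$ has period $w_j$. By the definition of $r$, every $\xi\in D'_F$ satisfies $w_j^\top\xi=q'_j$. Hence $\varphi_F'(-w_j)=-q'_j$. The feasible polyhedron of this linear program is rational, so there is a rational optimal solution $y^\circ$. Let $n\ge1$ be a common denominator of its entries, let $\mathbf e_j$ be the $j$th unit vector, and put $d=ny^\circ+(n-1)\mathbf e_j$. Then $d$ is integral, satisfies the sign constraints, and has $Wd=-w_j$ and $q'^\top d=-q_j'$.

Adding $\mathbf e_j$ or $d$ to a solution shows that $v_F'(t\pm w_j)\le v'_F(t)\pm q'_j$ for all $t$. Thus $v'_F(t+w_j)=v'_F(t)+q'_j$. The same holds for $\varphi'_F$, and the claim follows.
\end{proof}

The next lemma is the reason why the noise level is polynomial and independent of $q$.

\begin{lem}\label{LemEdge}
Let $D_F\ne\emptyset$ and $C_1\coloneqq256m^7\Delta^5$. For every $u\in\R^s$ there is $a\in\R^m$ with $Wa=u$ and
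\[
\Big(\sum_j\sqrt{r_j(F)}\,|a_j|\Big)^2\le C_1E_F(u).
\]
\end{lem}

\begin{proof}
Write $r_j=r_j(F)$ and $D=D_F$. By linear programming duality,
\[
n\coloneqq\min\Big\{\sum_j\sqrt{r_j}|a_j|\ \Big|\ Wa=u\Big\}=\max\{u^\top\zeta\mid|w_j^\top\zeta|\le\sqrt{r_j}\text{ for all }j\}.
\]
We may assume $n>0$. We first find a segment in $D$ along which $u$ increases, then a vertex near such a segment, and finally a path of steep edges.

Apply lemma \ref{LemPoly} (iii) to an optimal $\zeta$. One of the terms yields $\alpha>0$ and a normalized $\nu$ such that $\eta\coloneqq u^\top\nu$ satisfies $\alpha\eta\ge n/m$. Conformality and integrality give $\alpha\le\sqrt{r_j}$ whenever $w_j^\top\nu\ne0$. With $\beta\coloneqq\alpha^2/(m\Delta)$ we thus have $\beta|w_j^\top\nu|\le r_j/m$ for all $j$. In particular $w_j^\top\nu=0$ for $j\in F$. Let $\bar\xi$ be the average of maximizers of $\bar q_1,\dots,\bar q_m$ over $D$. Then $\bar q_j(\bar\xi)\ge r_j/m$, and so $\bar\xi+\beta\nu\in D$.

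The polytope $D\cap(D-\beta\nu)$ is therefore nonempty. It is described by $\bar q_j(\xi)\ge\beta\max\{0,w_j^\top\nu\}$ for all $j$, with equality for $j\in F$. Let $p$ be one of its vertices. There is a basis $B$ with $\bar q_j(p)\le\beta\Delta$ for $j\in B$. Let $\xi_0$ be a vertex of $D$ that minimizes $\sum_{j\in B}\bar q_j$. Then $\|W_B^\top(p-\xi_0)\|_1\le2s\beta\Delta$. By lemma \ref{LemPoly} (i), one of the two points $p'\in\{p,p+\beta\nu\}\subset D$ satisfies
\[
|u^\top(p'-\xi_0)|\ge\beta\eta/2,\qquad\|W^\top(p'-\xi_0)\|_\infty\le3m\beta\Delta^2 .
\]
Choose $u'\in\{u,-u\}$ with $u'^\top(p'-\xi_0)\ge\beta\eta/2$.

We now walk from $\xi_0$ along edges of $D$. Suppose we have reached a vertex $\xi$, the sum of the $\lambda_e$ traversed is less than $\beta$, and $u'^\top(\xi-\xi_0)<\beta\eta/4$. Then
\[
u'^\top(p'-\xi)\ge\beta\eta/4,\qquad\|W^\top(p'-\xi)\|_\infty\le4m\beta\Delta^2 .
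\]
Write $p'-\xi=\sum_eb_e\nu_e$ with $b_e\ge0$, where $e$ runs over the edges of $D$ at $\xi$ and $\nu_e$ points away from $\xi$. For the columns $j$ tight at $\xi$, the numbers $-w_j^\top\nu_e$ are nonnegative integers. They are not all zero, because these columns span $\R^s$. Summing over the tight columns gives $\sum_eb_e\le4m^2\beta\Delta^2$. Hence some edge at $\xi$ has
\[
u'^\top\nu_e\ge\eta'\coloneqq\frac{\eta}{16m^2\Delta^2},
\]
and we follow it.

Since $u'^\top\xi$ increases, no edge is repeated and the walk ends. At that time $\sum\lambda_e\ge\beta$ or $\sum\lambda_eu'^\top\nu_e\ge\beta\eta/4$, with sums over the edges traversed. In both cases
\[
E_F(u)\ge\beta\eta'^2=\frac{\alpha^2\eta^2}{256m^5\Delta^5}\ge\frac{n^2}{C_1}.\qedhere
\]
\end{proof}

For $t\in\R^s$ let $y(t)$ be the basic solution that belongs to the first optimal basis for $\varphi(t)$ in a fixed list of all bases. Put
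\[
R\coloneqq2m\Delta\tau,\qquad F(t)\coloneqq\{j\mid y_j(t)\ge R\}.
\]
By complementary slackness, $D_{F(t)}\neq\emptyset$ and $y(t)$ is optimal for $\varphi_{F(t)}(t)$. Note that $R\ge\rho+\Delta m\tau$. So for $\|t'-t\|_W\le m\tau$, the optimal solutions provided by lemma \ref{LemProx} are nonnegative. This shows that
\begin{equation}\label{local}
\psi(t')=\psi_{F(t)}(t')\qquad\text{whenever }\|t'-t\|_W\le m\tau .
\end{equation}
The next proof uses that bounded subdeterminants make normal cones wide, a fact familiar from work on the simplex method \cite{DH}.

\begin{lem}\label{LemWall}
Let $\theta$ be slowly varying and $C_2\coloneqq12m^2\Delta^3\tau$. For all $x$ and $u$,
\[
\frac{\omega\,\theta(x)}{3C_1}\|u\|_W^2\le\int E_{F(t)}(u)\,\theta(x-t)\dd t\le C_2\,(\partial_u^2\varphi*\theta)(x).
\]
\end{lem}

\begin{proof}
For any basis $B$, the set $W_B[0,1]^s$ has volume at least one. For $t$ in this set we have $\|y(t)\|_\infty\le s\Delta<R$, so $F(t)=\emptyset$, and also $\theta(x-t)\ge\theta(x)/3$. Since $r_j(\emptyset)\ge\omega$, lemma \ref{LemEdge} gives $C_1E_\emptyset(u)\ge\omega\|u\|_W^2$. This proves the left inequality.

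By lemma \ref{LemPoly} (iv), the right inequality follows if, for each edge $e$,
\begin{equation}\label{wall}
\int_{\{t\,\mid\, e\subset D_{F(t)}\}}\theta(x-t)\dd t\le C_2\int\theta(x-n)\,\mathcal H_e(\mathrm dn).
\end{equation}
Choose a basis $S\cup\{k\}$ such that the $s-1$ columns in $S$ are tight on $e$. Put $R_1=sR\Delta$ and $o=R_1\sum_{j\in S}w_j$.

Suppose $e\subset D_{F(t)}$. Then the columns in $F(t)$ lie in $N_e$, so $t\in N_e+t_1$ with $\|t_1\|_W\le sR$. The coordinates of $t_1$ in the chosen basis are at most $R_1$ in absolute value. Hence
\[
t=n+bw_k-o\qquad\text{with }n\in N_e,\ |b|\le R_1 .
\]
In the coordinates $(n,b)$, Lebesgue measure is $|\nu_e^\top w_k|\,\mathcal H_e(\mathrm dn)\dd b$, and $|\nu_e^\top w_k|\le\Delta$. Moreover $\|bw_k-o\|_W\le sR_1\le\ell$, so $\theta(x-t)\le3\theta(x-n)$. This gives \eqref{wall}, because $6R_1\Delta\le C_2$.
\end{proof}

\begin{prop}[Comparison of curvatures]\label{PropComp}
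Let $\theta$ be slowly varying and let $f$ be measurable with $|f|\le\theta$. Then both functions
\[
\tfrac14\,\varphi*\theta\ \pm\ \psi*\kappa*f
\]
are convex on $\R^s$. Moreover $\partial_u^2(\varphi*\theta)\ge16\,\omega\,\sigma_0^{-2}\|u\|_W^2\,\theta$.
\end{prop}

\begin{proof}
Let $\delta_j\psi(t)=\psi(t+\tau w_j/2)-\psi(t-\tau w_j/2)$. Let $\kappa_{ij}$ be defined like $\kappa$, but with $\chi_i$ and $\chi'_j$ omitted. Differentiating the two omitted uniform factors gives
\[
\partial_{w_i}\partial_{w_j}(\psi*\kappa)=\tau^{-2}\,(\delta_i\delta_j\psi)*\kappa_{ij}.
\]
At a point $t$, the right-hand side involves $\psi$ only within distance $m\tau$ of $t$. By \eqref{local} we may replace $\psi$ there by $\psi_F$ with $F=F(t)$. The differences commute and $\tau$ is an integer, so lemma \ref{LemPer} yields
\[
|\delta_i\delta_j\psi_F|\le4\rho\min\{r_i(F),r_j(F)\}\le4\rho\sqrt{r_i(F)\,r_j(F)} .
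\]
For each of the finitely many $F$, expand $\partial_u^2=\sum_{i,j}a_ia_j\partial_{w_i}\partial_{w_j}$ with the vector $a$ of lemma \ref{LemEdge}. This gives
\[
|\partial_u^2(\psi*\kappa)(t)|\le4\rho\,C_1\tau^{-2}E_{F(t)}(u)\qquad\text{for almost all }t .
\]
Now convolve with $f$ and apply lemma \ref{LemWall}:
\[
|\partial_u^2(\psi*\kappa*f)|\le\frac{4\rho\,C_1C_2}{\tau^2}\,\partial_u^2(\varphi*\theta).
\]
The factor equals $24576\,m^9\Delta^9U/\tau\le\frac14$. The two functions in the statement are continuous, so they are convex. The last claim follows from lemma \ref{LemWall} and $48C_1C_2\le\sigma_0^2$.
\end{proof}

\subsection{Strong convexity of $Q_\E$}

The function $x\mapsto Q_\E(-x)$ is the convolution of $v$ with the law of $-z$. All hypotheses below hold for $-z$ if they hold for $z$, so we may argue with convolutions. We write $\theta_z$ for the density of $z$.

A general density $\theta$ does not contain $\kappa$ as a convolution factor. We extract this factor approximately by a truncated Neumann series. With $\delta$ the unit mass at the origin,
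\begin{equation}\label{neumann}
\theta=\kappa*\sum_{k<n}b_k+b_n,\qquad b_k\coloneqq(\delta-\kappa)^{*k}*\theta .
\end{equation}

\begin{thm}[Convexity on the whole space]\label{ThExact}
Assume A1--A3.
\begin{itemize}
\item[(a)] If $\theta_z=\kappa*\theta$ with a slowly varying density $\theta$, then for all $u$
\[
\tfrac12\,\partial_u^2Q_{LP}\le\partial_u^2Q_\E\le\tfrac32\,\partial_u^2Q_{LP}\quad\text{on }\R^s .
\]
In particular $Q_\E$ is convex. If $\omega>0$, it is strongly convex on every bounded convex set.
\item[(b)] Let $n\ge1$, and let $\theta_z$ be positive and of class $C^n$. Suppose that $|\partial_{u_1}\cdots\partial_{u_k}\theta_z|\le\ell^{-k}\theta_z$ whenever $k\le n$ and $\|u_i\|_W\le1$. Then $Q_\E$ is uniformly within $7^{-n}\Gamma$ of a convex function.
\end{itemize}
\end{thm}

\begin{proof}
Note that $m\tau/\ell\le\frac18$. In (a), $\theta_z$ is therefore slowly varying with $\theta\le2\theta_z$. Apply proposition \ref{PropComp} with $f=\theta$ and majorant $2\theta_z$. Its last claim gives the strong convexity.

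In (b), $\theta_z$ is slowly varying by the case $k=1$. Use \eqref{neumann} with $\theta=\theta_z$. The function $b_k$ is an average of $k$-fold differences of $\theta_z$ with steps of length at most $m\tau$. Hence
\[
|b_k|\le\big(\tfrac18e^{1/8}\big)^k\theta_z\le7^{-k}\theta_z .
\]
Thus $f=\sum_{k<n}b_k$ satisfies $|f|\le2\theta_z$, and $\varphi*\theta_z+\psi*\kappa*f$ is convex. It differs from $v*\theta_z$ by $\psi*b_n$, which is bounded by $7^{-n}\Gamma$.
\end{proof}

Part (a) is a counterpart, for general recourse, of the sufficient condition in \cite{KSV}, where a uniform factor on a unit interval plays the role of $\kappa$. It shows that one fixed noise term, added independently to an arbitrary integrable right-hand side, makes \eqref{milp} convex in expectation for all $q$ and $J$ that satisfy A1 and A2. Part (b) applies, for instance, to independent logistic components of large scale. By Cauchy's estimates one may then take $n$ proportional to the scale.

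The main result concerns Gaussian noise.
\begin{itemize}
\item[A4] $z=z'+\sigma Wg$ with $\sigma\ge\sigma_0$, where $g$ is standard normal in $\R^m$ and independent of the random vector $z'$.
\end{itemize}
A normal vector $z$ has this form as soon as its covariance matrix dominates $\sigma^2WW^\top$.

\begin{thm}[Strong convexity under Gaussian noise]\label{ThGauss}
Assume A1--A4 and put
\[
\varepsilon\coloneqq\sigma\,\Gamma\exp(-\sigma^2/\sigma_0^2).
\]
\begin{itemize}
\item[(a)] There is a smooth convex function $\tilde Q$ such that, for $k=0,1,2$ and all $u\neq0$,
\[
|\partial_u^k(Q_\E-\tilde Q)|\le\varepsilon\,(\|u\|_W/\sigma)^k\quad\text{on }\R^s .
\]
\item[(b)] For all $x$ and $u$,
\[
\partial_u^2Q_\E(x)\ge\sigma_0^{-2}\big(2\omega\,\theta_z(x)-\varepsilon\big)\|u\|_W^2 .
\]
If $\omega>0$, then $Q_\E$ is strongly convex on every convex set on which $\theta_z\ge\varepsilon/\omega$.
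\end{itemize}
\end{thm}

For constant $z'$ and $\sigma\to\infty$, the set $\{\theta_z\ge\varepsilon/\omega\}$ is an ellipsoid around the mean with half-axes of order $\sigma^2$.

The reason for this scale is that a Gaussian density varies slowly only up to about $\sigma/\ell$ standard deviations. There we can use \eqref{neumann}, and the mass further out is exponentially small. To make this precise, let $\gamma$ be the density of $N(0,\frac12\sigma^2WW^\top)$. Let $|\cdot|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product in which $\gamma$ is standard normal. Then $|t|=\sqrt2\,\sigma^{-1}\min\{\|a\|_2\mid Wa=t\}$, and so
\begin{equation}\label{norms}
\sigma|t|/\sqrt2\le\|t\|_W\le\sigma\sqrt{m}\,|t| .
\end{equation}
Put $K\coloneqq\sigma/(2\ell)=25m\,\sigma/\sigma_0$, and note that $K\ge16\sqrt s$.

\begin{lem}\label{LemGauss}
There are a measurable $f$ and a slowly varying $\theta\ge\gamma$ with
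\[
|f|\le\tfrac32\gamma,\qquad\|\gamma-\kappa*f\|_{L^1}\le5e^{-K^2/10},\qquad\int(\sqrt s+|t|)(\theta-\gamma)\dd t\le2e^{-K^2/4}.
\]
\end{lem}

\begin{proof}
We use coordinates in which $\gamma$ is standard, and let $G$ have density $\gamma$. The measure $\kappa$ is supported in the ball of radius $a=\sqrt2\,m\tau/\sigma$, and $aK\le\frac1{10}$. Take $n=\lfloor K^2/10\rfloor$, define $b_k$ by \eqref{neumann} for the density $\gamma$, and set $f=1_{\{|t|\le K\}}\sum_{k<n}b_k$.

From $\gamma(t-w)=\gamma(t)\,\E\,e^{\langle w,t\rangle+\mathrm i\langle w,G\rangle}$ we get
\[
b_k(t)=\gamma(t)\,\E\Big[\Big(\int\big(1-e^{\langle w,t\rangle+\mathrm i\langle w,G\rangle}\big)\,\kappa(\mathrm dw)\Big)^k\Big].
\]
The inner integral is at most $ae^{a|t|}(|t|+|G|)$ in modulus. For $1\le k\le n$ we have $(\E|G|^k)^{1/k}\le\sqrt{s+k}\le K$. Hence, for $|t|\le K$ and $k\le n$,
\[
|b_k(t)|\le(2aKe^{aK})^k\gamma(t)\le3^{-k}\gamma(t).
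\]
This proves $|f|\le\frac32\gamma$.

The signed measure $(\delta-\kappa)^{*k}$ has total variation at most $2^k$. It is supported in the ball of radius $ka\le K/100$. Since $\E\,e^{|G|^2/4}=2^{s/2}$,
\[
\sum_{k\le n}\int_{|t|>K}|b_k|\le2^{n+1}\,\mathbb P(|G|>0.99K)\le2^{n+1+s/2}e^{-0.24K^2}\le2e^{-K^2/10}.
\]
By \eqref{neumann}, $\|\gamma-\kappa*f\|_{L^1}$ is at most this sum plus $3^{-n}\le3e^{-K^2/10}$.

Finally, let $\theta=\gamma$ for $|t|\le K$ and $\theta(t)=\gamma(0)e^{K^2/2-K|t|}$ otherwise. Then $\theta\ge\gamma$, and $\log\theta$ is $K$-Lipschitz for $|\cdot|$. So $\theta$ is slowly varying by \eqref{norms}. For $|t|>K$ we have $|t|\theta(t)\le e^{-K^2/4}e^{-K|t|/8}$. The last claim follows from $\sqrt s\le K$ and $\int e^{-K|t|/8}\dd t\le(16\sqrt s/K)^s\le1$.
\end{proof}

\begin{proof}[Proof of theorem \ref{ThGauss}]
Take $f$ and $\theta$ from lemma \ref{LemGauss}, and let $p=\int(\theta-\gamma)\le1$. Then $v*\gamma=H+H_0$ with
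\begin{align*}
H&=\tfrac18\,\varphi*\theta+\big(\tfrac38\,\varphi*\theta+\psi*\kappa*f\big)+\tfrac{1-p}2\,\varphi*\gamma,\\
H_0&=\psi*(\gamma-\kappa*f)+\tfrac12\big(p\,\varphi*\gamma-\varphi*(\theta-\gamma)\big).
\end{align*}
The bracket in $H$ is convex by proposition \ref{PropComp} with majorant $\frac32\theta$. Hence $H-\frac18\varphi*\theta$ is convex, and so is $H$.

By lemma \ref{LemPoly} (i) and \eqref{norms}, $\varphi$ is $\sigma\Gamma$-Lipschitz for $|\cdot|$. Therefore
\[
|p\,\varphi*\gamma-\varphi*(\theta-\gamma)|\le\sigma\Gamma\iint|t-t'|\,\gamma(t')\,(\theta-\gamma)(t)\dd t'\dd t\le2\sigma\Gamma e^{-K^2/4}.
\]
As $K^2/10\ge250\,\sigma^2/\sigma_0^2$, it follows that
\[
|H_0|\le5\Gamma e^{-K^2/10}+\sigma\Gamma e^{-K^2/4}\le\varepsilon/3 .
\]

Let $\mu'$ be the law of $-z'$. Then $Q_\E(-x)=(v*\gamma*\gamma*\mu')(x)$. Define $\tilde Q(-x)\coloneqq(H*\gamma*\mu')(x)$, which is smooth and convex. We have $\|\partial_u\gamma\|_{L^1}\le|u|$ and $\|\partial^2_u\gamma\|_{L^1}\le\sqrt2\,|u|^2$. Together with \eqref{norms} and the bound on $H_0$, this proves (a).

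The function $\bar\theta=\theta*\gamma*\mu'$ is slowly varying, and $\bar\theta(-x)\ge\theta_z(x)$. Moreover $H*\gamma*\mu'-\frac18\varphi*\bar\theta$ is convex. The last claim of proposition \ref{PropComp} now gives
\[
\partial_u^2\tilde Q(x)\ge2\omega\,\sigma_0^{-2}\,\theta_z(x)\|u\|_W^2 .
\]
Subtracting the error in (a) for $k=2$ and using $\sigma\ge\sigma_0$ proves (b).
\end{proof}

\begin{remark}
The noise conditions do not involve the costs. So $q$ in \eqref{milp} and $T$ may be random, provided that they are independent of $z$, that A2 holds almost surely, and that the expectations are finite. By averaging, $x\mapsto\E\,v(z-Tx)$ is convex in the setting of theorem \ref{ThExact} (a). Under A4 it is within $\E\,\varepsilon$ of a convex function.
\end{remark}

The examples below use a simple observation. Suppose that a function on $\R$, after subtraction of a linear term, approaches a periodic function $p$ at one end of the line. Then its uniform distance from any convex function is at least $\frac12(\sup p-\inf p)$, because a convex function that is bounded on a half-line has a limit at infinity.

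\begin{example}[Both orders are optimal]\label{ExSharp}
Let $v(t)=\min_{k\in\Z}\{|k|+2|t-k|\}$. This is \eqref{milp} with $W=(1,-1,1,-1)$, $q=(1,1,2,2)$ and $\omega=1$. For $t\ge0$ we have $v(t)=t+p(t)$, where $p$ has period one and $p(t)=\min\{t,3-3t\}$ on $[0,1]$. The first Fourier coefficient of $p$ has modulus $\sqrt2/\pi^2>\frac17$.

Let $z$ have the law $N(0,\varsigma^2)$ and put $p_\varsigma(x)=\E\,p(x+z)$. For $x\ge0$,
\[
|Q_\E(-x)-x-p_\varsigma(x)|\le(1+\varsigma)\,e^{-x^2/(2\varsigma^2)} .
\]
The first Fourier coefficient of $p_\varsigma$ has modulus above $b\coloneqq\frac17e^{-2\pi^2\varsigma^2}$. Hence $Q_\E$ has distance at least $b$ from every convex function.

The second difference of $p_\varsigma$ with step $\frac12$ changes sign under a shift by $\frac12$, and its first Fourier coefficient has modulus above $4b$. So it falls below $-4b$ in every unit interval. Since $49/2>2\pi^2$, the function $Q_\E$ is not convex on $[-7\varsigma^2-2,-7\varsigma^2]$ when $\varsigma$ is large.
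\end{example}

\subsection{Convexity of $Q_{EE}$ and $Q_{D_+}$}

Let $v$ be given by \eqref{milp} with integer $q$. The mixed-integer versions of the functionals in \cite{CSS} are
\[
Q_{EE}(x)\coloneqq\E\max\{\eta,v(z-x)\},\qquad Q_{D_+}(x)\coloneqq\E\max\{Q_\E(x),v(z-x)\}.
\]
The expected excess is already covered. Indeed, $\max\{\eta,v\}$ is obtained by minimizing a new variable $y_0$ subject to the deterministic constraints $y_0\ge\eta$ and $y_0\ge q^\top y$. By section \ref{SubModel} it has the form \eqref{general}, with linear part $\max\{0,\varphi\}$. The corresponding dual polytope contains $M_D$, so strict dual feasibility is inherited once zero columns are deleted. Theorems \ref{ThExact} and \ref{ThGauss}, applied to this representation, thus cover $Q_{EE}$ for every target $\eta$. The noise conditions now depend on $q$ and $\eta$.

The upper semideviation behaves differently.

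\begin{example}\label{ExSemi}
Let $v(t)=\max\{0,\lceil t\rceil\}$, let $z$ have the law $N(0,\varsigma^2)$, and put $S(r)=\mathbb P(z>r)$. As $x\to-\infty$, the function $Q_{D_+}(x)+x$ approaches the $1$-periodic function $p$ obtained by replacing $v$ with $\lceil\cdot\rceil$. By symmetry $\E\lceil z\rceil=\frac12$ and $\E\lceil z-\frac12\rceil=0$. Hence
\begin{align*}
p(0)-p(\tfrac12)&=\tfrac12\sum_{k\ge0}\big(S(k)-2S(k+\tfrac12)+S(k+1)\big)\\
&=\tfrac12\int_0^\infty S''(r)\operatorname{dist}(r,\Z)\dd r\sim\frac1{8\sqrt{2\pi}\,\varsigma}\qquad(\varsigma\to\infty).
\end{align*}
So $Q_{D_+}$ stays at a distance of order at least $1/\varsigma$ from all convex functions.
\end{example}

The obstacle is that the cost takes values in a lattice. It disappears if the cost contains an additive noise term $\zeta$, and then a large class of risk measures can be treated at once. Put $Y_x\coloneqq v(z-x)+\zeta$ and consider
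\[
\mathcal R(Y)=\sup_{\pi\in\mathcal P}\Big\{\int_{[0,1)}\CVaR_\alpha(Y)\,\pi(\mathrm d\alpha)-b(\pi)\Big\}.
\]
Here $\CVaR_\alpha(Y)=\inf_\eta\{\eta+(1-\alpha)^{-1}\E(Y-\eta)_+\}$, the set $\mathcal P$ consists of probability measures, and $b$ is real-valued and bounded below. This is the Kusuoka form of law-invariant convex risk measures \cite{Kusuoka,FR}. Put $\Lambda\coloneqq\sup_{\pi\in\mathcal P}\int(1-\alpha)^{-1}\pi(\mathrm d\alpha)$. The functional behind $Q_{D_+}$ is
\[
\E\max\{\E Y,Y\}=\sup_{\alpha\in[0,1)}\{\alpha\,\E Y+(1-\alpha)\CVaR_\alpha(Y)\},
\]
so it has $\Lambda\le2$. Hats will refer to model \eqref{milp} with the data
\[
\hat W=\begin{pmatrix}W&0&0\\-q^\top&1&-1\end{pmatrix},\qquad\hat q=(0,\dots,0,1,0)^\top,\qquad\hat J=J .
\]
Note that $\hat\Delta\le(1+\|q\|_1)\Delta$.

\begin{thm}[Risk-averse models]
If $(z,\zeta)$ satisfies the hypothesis of theorem \ref{ThExact} (a) for $\hat W$, then $x\mapsto\mathcal R(Y_x)$ is convex. If $(z,\zeta)$ satisfies A3 and A4 for $\hat W$ and $\Lambda<\infty$, then this function is uniformly within $\Lambda\hat\varepsilon$ of a convex function.
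\end{thm}

\begin{proof}
The extended model has the value function $\hat v(t,t_0)=\max\{0,v(t)+t_0\}$ and satisfies A1 and A2. Its expected recourse function is $\hat Q(x,\eta)=\E(Y_x-\eta)_+$. In the first case $\hat Q$ is jointly convex. Minimizing over $\eta$ shows that $\CVaR_\alpha(Y_x)$ is convex in $x$, and integrals and suprema preserve convexity. In the second case, carry out the same operations on the convex function from theorem \ref{ThGauss} (a). This changes $\CVaR_\alpha$ by at most $\hat\varepsilon/(1-\alpha)$, and $\mathcal R$ by at most $\Lambda\hat\varepsilon$.
\end{proof}

\section{Conclusion}\label{SecCon}

Theorem \ref{ThGauss} makes methods of convex optimization available for \eqref{first}, without any need to construct $\tilde Q$. Let $X$ be nonempty, compact and convex with Euclidean diameter $d$, and let $\Phi(x)=h^\top x+Q_\E(Tx)$. Put
\[
A\coloneqq W^\top(WW^\top)^{-1}T,\qquad L\coloneqq\|h\|_2+m\Gamma\|A\|_2 .
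\]
Starting from $x_1\in X$, draw a fresh pair $(z',g)$ in each step, set $z=z'+\sigma Wg$, and let
\begin{align*}
G_k&=h-\sigma^{-1}\big(v(z-Tx_k)-v(z'-Tx_k)\big)A^\top g,\\
x_{k+1}&=\mathrm{proj}_X\big(x_k-dL^{-1}N^{-1/2}G_k\big).
\end{align*}
This is the Gaussian difference estimator studied in \cite{NS}. Here the smoothing is part of the model and causes no bias.

\begin{prop}[Global solution]
Assume A1--A4. After $N$ steps, which require $2N$ evaluations of $v$, the average $\bar x=\frac1N\sum_{k\le N}x_k$ satisfies
\[
\E\,\Phi(\bar x)-\min_X\Phi\le\frac{dL}{\sqrt N}+\Big(2+\frac{\sqrt m\,\|A\|_2\,d}{\sigma}\Big)\varepsilon .
\]
\end{prop}

\begin{proof}
We have $z-Tx=z'+\sigma W(g-Ax/\sigma)$. Differentiating the density of $g$ shows that $\E[G_k\mid x_k]=\nabla\Phi(x_k)$. By lemmas \ref{LemPoly} and \ref{LemProx}, the difference of the two values of $v$ is at most $\Gamma(2+\sigma\|g\|_2/2)$ in modulus. Hence $\E\|G_k\|_2^2\le L^2$.

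Let $x^*$ be a minimizer. Projections are nonexpansive, so expanding $\|x_{k+1}-x^*\|_2^2$ and summing over $k$ gives
\[
\E\,\frac1N\sum_{k\le N}\nabla\Phi(x_k)^\top(x_k-x^*)\le\frac{dL}{\sqrt N}.
\]
Replace $\Phi$ by the convex function $\tilde\Phi(x)=h^\top x+\tilde Q(Tx)$. Since $\|Tu\|_W\le\sqrt m\,\|A\|_2\|u\|_2$, this changes the left-hand side by at most $\varepsilon\sqrt m\,\|A\|_2d/\sigma$. The new left-hand side is at least $\E\,\tilde\Phi(\bar x)-\tilde\Phi(x^*)$ by convexity. Finally use $|\Phi-\tilde\Phi|\le\varepsilon$.
\end{proof}

Thus an accuracy $\epsilon_0$ above twice the exponentially small second term is reached with $O(d^2L^2/\epsilon_0^2)$ single-scenario problems. Each of them is solvable in polynomial time if, for instance, the number of integer variables per scenario is fixed \cite{Lenstra}.

\begin{remark}
Some error term of order $\exp(-O(\sigma^2))$ is unavoidable for efficient methods, even when $v$ is trivial to evaluate. Take $v(t)=\sum_i\operatorname{dist}(t_i,\Z)$, which has $\Delta=1$, and let $z$ have the law $N(0,\varsigma^2I)$. The Fourier series of $\operatorname{dist}(\cdot,\Z)$ gives
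\[
Q_\E(x)-Q_\E(0)\ge\frac2{\pi^2}\,e^{-2\pi^2\varsigma^2}\sum_i(1-\cos2\pi x_i),
\]
and the left-hand side vanishes on $\Z^s$. Let $X\subset[0,1]^s$ be the linear relaxation of a satisfiable 3-SAT formula. A point of $X$ whose value is within $\frac14e^{-2\pi^2\varsigma^2}$ of the minimum has $\operatorname{dist}(x_i,\Z)<\frac13$ for all $i$. It therefore rounds to a satisfying assignment. So reaching this accuracy is NP-hard for every $\varsigma$.
\end{remark}

\subsection{Future research}

The constant $\sigma_0$ has not been optimized and is far too large for numerical use. In example \ref{ExSharp} the periodic term is already below $10^{-8}$ at $\varsigma=1$, so the true dependence on $m$ and $\Delta$ deserves study. Also, $\Delta$ and $U$ can be exponential in the encoding length, and our reduction of deterministic side constraints can enlarge all parameters. A noise level that is polynomial in the original data and independent of the right-hand sides of such constraints would cover large capacities and all targets $\eta$ at once. Whether similar results hold for multistage programs is open as well.

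\begin{thebibliography}{99}

\bibitem{BR22} van Beesten, E.R., Romeijnders, W.: Parametric error bounds for convex approximations of two-stage mixed-integer recourse models with a random second-stage cost vector. arXiv:2206.01605 (2022)

\bibitem{BHR} de Boor, C., H\"ollig, K., Riemenschneider, S.: Box Splines. Springer, New York (1993)

\bibitem{CSS} Claus, M., Schultz, R., Sp\"urkel, K.: Strong convexity in stochastic programs with deviation risk measures. arXiv:1802.06585 (2018)

\bibitem{CS} Claus, M., Sp\"urkel, K.: Strong convexity for risk-averse two-stage models with fixed complete linear recourse. arXiv:1812.08109 (2018)

\bibitem{CGST} Cook, W., Gerards, A.M.H., Schrijver, A., Tardos, \'E.: Sensitivity theorems in integer linear programming. Math. Program. 34, 251--264 (1986)

\bibitem{DH} Dadush, D., H\"ahnle, N.: On the shadow simplex method for curved polyhedra. Discrete Comput. Geom. 56, 882--909 (2016)

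\bibitem{FR} Frittelli, M., Rosazza Gianin, E.: Law invariant convex risk measures. Adv. Math. Econ. 7, 33--46 (2005)

\bibitem{Gomory} Gomory, R.E.: Some polyhedra related to combinatorial problems. Linear Algebra Appl. 2, 451--558 (1969)

\bibitem{KSV} Klein Haneveld, W.K., Stougie, L., van der Vlerk, M.H.: Simple integer recourse models: convexity and convex approximations. Math. Program. 108, 435--473 (2006)

\bibitem{Kryeziu} Kryeziu, A.: Residual centering and error bounds for convex approximation of mixed-integer recourse. arXiv:2608.00245 (2026)

\bibitem{Kusuoka} Kusuoka, S.: On law invariant coherent risk measures. Adv. Math. Econ. 3, 83--95 (2001)

\bibitem{LRV} van der Laan, N., Romeijnders, W., van der Vlerk, M.H.: Higher-order total variation bounds for expectations of periodic functions and simple integer recourse approximations. Comput. Manag. Sci. 15, 325--349 (2018)

\bibitem{Lenstra} Lenstra, H.W.: Integer programming with a fixed number of variables. Math. Oper. Res. 8, 538--548 (1983)

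\bibitem{Ligthart} Ligthart, K.: Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330 (2026)

\bibitem{Meyer} Meyer, R.R.: On the existence of optimal solutions to integer and mixed-integer programming problems. Math. Program. 7, 223--235 (1974)

\bibitem{NS} Nesterov, Yu., Spokoiny, V.: Random gradient-free minimization of convex functions. Found. Comput. Math. 17, 527--566 (2017)

\bibitem{Rockafellar} Rockafellar, R.T.: The elementary vectors of a subspace of $R^N$. In: Combinatorial Mathematics and its Applications, pp. 104--127. University of North Carolina Press (1969)

\bibitem{RSVK} Romeijnders, W., Schultz, R., van der Vlerk, M.H., Klein Haneveld, W.K.: A convex approximation for two-stage mixed-integer recourse models with a uniform error bound. SIAM J. Optim. 26, 426--447 (2016)

\bibitem{Schultz} Schultz, R.: Strong convexity in stochastic programs with complete recourse. J. Comput. Appl. Math. 56, 3--22 (1994)

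\bibitem{Vlerk} van der Vlerk, M.H.: Convex approximations for complete integer recourse models. Math. Program. 99, 297--310 (2004)

\end{thebibliography}

\end{document}
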